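# Confidence Intervals for the Prediction Error of Support Vector Machine Classifiers with the RBF Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Zhang and Cai (2008) proved that the cross-validated error of a support vector machine (SVM) with a finite-dimensional kernel is asymptotically normal about the expected prediction error. They left the Gaussian RBF kernel open. We prove asymptotic normality for the hinge-loss RBF classifier without intercept when its bandwidth $\sigma$ shrinks, and we determine how fast it must shrink. Suppose the input density on $[0,1]^d$ is bounded above and below. Then $K$-fold and leave-one-out errors are asymptotically normal for $n^{-1/d}\le\sigma\ll n^{-1/(2d)}$, for every conditional law of the label and every polynomial rate of regularization. If the class probability is $\alpha$-Hölder and bounded away from 0 and 1, the $K$-fold result extends to $\sigma\ll n^{-1/(2d+2\alpha)}$ for a range of costs that includes every fixed cost. For $K$-fold cross-validation, both thresholds are sharp up to logarithmic factors. We also construct asymptotically exact confidence intervals.

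**Keywords:** asymptotic normality, cross-validation, prediction error, RBF kernel, smoothed resampling, support vector machine

## 1. Introduction

The accuracy of an SVM classifier is usually reported as a cross-validated error rate, and interpreting that number requires its sampling distribution. Jiang, Zhang and Cai (2008) found this distribution for finite-dimensional kernels. They showed that the training and $K$-fold errors are asymptotically normal about the expected prediction error, and they justified a resampling interval. Their proof expands the fitted parameter about a population minimizer and uses the finite VC dimension of the classifiers. In their Section 5 and Appendix B they leave open whether similar results hold for the RBF kernel.

For that kernel the VC dimension is infinite, and the hinge risk generally has no minimizer in the feature space. Moreover, the tuning that gives good learning rates lets the bandwidth vanish along with the penalty (Steinwart and Scovel, 2007). The excess risk may then decay more slowly than $n^{-1/2}$, which is the scale of the confidence interval.

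Later work on SVMs does not cover this situation. The Bahadur representation of Koo et al. (2008) and the extension to other large-margin losses by Sun et al. (2017) are finite-dimensional. Hable (2012) proves asymptotic normality of the fitted function in infinite dimensions, for smooth losses and a penalty with a positive limit.

General limit theorems for cross-validation are of two kinds. Those of Dudoit and van der Laan (2005), Bayle et al. (2020) and Fava (2026) are centered at a random quantity, the average error of the fitted rules. Fava's theorem is close in spirit to ours, since it derives normality from an assumed form of locality together with stability. Centering at the *expected* error also requires control of the fluctuation of the fitted rule's risk. Austern and Zhou (2025), Lei (2025) and O'Connell and Speiser (2026) obtain this from assumptions on the influence of individual observations, which to our knowledge have not been verified for the misclassification error of the RBF classifier. A limit theorem without stability assumptions is known for ridge regression (arXiv:2612.41595).

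In this article we prove a limit theorem about the expected error from conditions on the data distribution and the tuning parameters alone. Table 1 summarizes the result. We use no Hessian, no stability assumption and no limiting classifier. Instead, we write the error count as a sum of contributions from small cells, each of which may be a highly nonlinear function of the data. Normality holds when no cell can move the count by $\sqrt n$, and it can fail once one cell can.

| Class probability | Cross-validation | Uniformly asymptotically normal | $K$-fold counterexample |
|---|---|---|---|
| arbitrary | $K$-fold or leave-one-out | $\gamma>1/(2d)$ | $\gamma<1/(2d)$ |
| $\alpha$-Hölder, away from 0 and 1 | $K$-fold | $\gamma>1/(2d+2\alpha)$ | $\gamma<1/(2d+2\alpha)$ |

Table 1: Results for bandwidth $\sigma=n^{-\gamma}$, $0\le\gamma\le1/d$. Uniformity is over the distributions and costs specified in Section 3.1.

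## 2. The Prediction Error of RBF Classifiers

This section defines the classifier, the target of inference and its estimators.

### 2.1 Notation and Construction of the Classifier

Let $(X_i,Y_i)$, $i=0,1,\dots,n$, be independent with law $P$ on $[0,1]^d\times\{-1,1\}$. The index 0 denotes a future subject. Put
$$\eta(x)=P(Y=1\mid X=x),\qquad k(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}.$$
The SVM trained on an index set $I$ minimizes
$$\tfrac12\|f\|_{\mathcal H}^2+C\sum_{i\in I}[1-Y_if(X_i)]_+ \tag{1}$$
over the reproducing kernel Hilbert space $\mathcal H$ of $k$. It predicts $\operatorname{sign}f(x)$, with $\operatorname{sign}0=1$. On the full sample, the cost $C$ corresponds to the penalty $\lambda_n=1/(2nC)$. As in Steinwart and Christmann (2008), there is no intercept.

A function $f$ is the minimizer of (1) if and only if
$$f=C\sum_{i\in I}a_iY_ik(X_i,\cdot),\qquad a_i\in[0,1],\qquad a_i=\begin{cases}1,&Y_if(X_i)<1,\\0,&Y_if(X_i)>1.\end{cases} \tag{2}$$

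### 2.2 Point Estimators and Their Targets

Let $D(m)=E|Y_0-\operatorname{sign}f(X_0)|$, where $f$ is trained on $m$ observations with the given $\sigma$ and $C$. The prediction error studied by Jiang et al. (2008) is $D_0=D(n)$.

Split the indices, independently of the data, into $K$ folds whose sizes differ by at most one. Either $K\ge2$ is fixed or $K=n$. If $f_{(-i)}$ is trained without the fold that contains $i$, the cross-validated error is
$$\hat{\mathcal D}=n^{-1}\sum_{i=1}^n|Y_i-\operatorname{sign}f_{(-i)}(X_i)|.$$
Its target is $\bar D=D_0$ when $K=n$, and $\bar D=D(n-\lceil n/K\rceil)$ when $K$ is fixed. We write
$$\mathcal W=n^{1/2}(\hat{\mathcal D}-\bar D),\qquad v_n=n\operatorname{var}(\hat{\mathcal D}).$$

## 3. Interval Estimation

We first describe the distribution of $\mathcal W$ and then show how to estimate it. The formal statements and proofs are in the appendices.

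### 3.1 Large Sample Properties of the Cross-Validated Error

Put $L=\log n$ and $N=n\sigma^d$. We write $x_n\preceq y_n$ if $x_n\le L^cy_n$ for some fixed $c$ and all large $n$. We write $x_n\ll y_n$ if $L^cx_n/y_n\to0$ for every fixed $c$.

The dimension $d$ and the constants $A\ge4$ and $\alpha\in[0,1]$ are fixed. The quantities $P$, $\sigma$ and $C$ are nonrandom and may all depend on $n$, so the results are uniform over the classes defined by the following conditions.

**(A1)** The density of $X$ lies between $1/A$ and $A$ on $[0,1]^d$. Also $n^{-A}\le C\le n^A$ and $n^{-1/d}\le\sigma\ll1$.

**(A2)** $1/A\le\eta\le1-1/A$, and $|\eta(x)-\eta(x')|\le A\|x-x'\|^\alpha$.

We consider two regimes.

**(R1)** Condition (A1) holds, $n\sigma^{2d}\ll1$, and $K$ is fixed or equal to $n$.

**(R2)** Conditions (A1) and (A2) hold, $n\sigma^{2d+2\alpha}\ll1$, $C\gg n^{-1/2}$, and $K$ is fixed.

The main result, **Theorem 1** of Appendix B, states that in either regime
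$$d_2\left(\frac{\mathcal W}{\sqrt{1+v_n}},\ \mathrm N\Big(0,\frac{v_n}{1+v_n}\Big)\right)\to0, \tag{3}$$
where $d_2$ is the quadratic Wasserstein distance. In particular, $\mathcal W/\sqrt{v_n}$ tends to a standard normal law whenever $\liminf v_n>0$. Regime (R1) makes no assumption on $\eta$, and the classifier need not be consistent.

To describe the variance, put
$$\rho_0=N^{-1/2}+(CN)^{-1},\qquad\rho=\sigma^\alpha+\rho_0 .$$
**Theorem 2** of Appendix C shows that $\liminf v_n>0$ if $\rho_0\ll1$ and the labels are informative but noisy on some cube of fixed size. It also treats the margin condition
$$P(|2\eta(X)-1|\le t)\le At^\kappa\quad\text{for all }t>0, \tag{4}$$
with fixed $\kappa>0$. Let $Y^\circ=\operatorname{sign}(2\eta-1)$ be the Bayes rule and $D^\circ=E|Y-Y^\circ(X)|$. If (A1), (A2) and (4) hold, $K$ is fixed and $N\rho^{2+\kappa}\ll1$, then
$$\mathcal W=n^{-1/2}\sum_{i=1}^n\{|Y_i-Y^\circ(X_i)|-D^\circ\}+o_p(1). \tag{5}$$
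In that case, with $z_{1-\tau/2}$ the standard normal quantile, the interval
$$\hat{\mathcal D}\pm z_{1-\tau/2}\{\hat{\mathcal D}(2-\hat{\mathcal D})/n\}^{1/2} \tag{6}$$
covers $\bar D$ with probability tending to $1-\tau$.

### 3.2 A Smoothed Resampling Procedure

When (5) is not available, we use the smoothed bootstrap (Efron, 1979). Let $\hat P$ be an estimated distribution such that, for some nonrandom $\delta_n$ and with probability tending to one,
$$\sup|d\hat P/dP-1|\le\delta_n,\qquad N\delta_n^2\ll1. \tag{7}$$
Condition (7) says that $\hat P$ cannot be distinguished from $P$ using only the data within a few bandwidths of a point. The whole sample may distinguish them easily.

**Algorithm 1** Smoothed Resampling

1. Compute $\hat{\mathcal D}$ and $\hat P$.
2. Draw $n$ observations from $\hat P$, and compute their cross-validated error $\hat{\mathcal D}^*$ with the same $\sigma$, $C$ and $K$.
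3. Repeat Step 2 to obtain the conditional law of $W^*=n^{1/2}(\hat{\mathcal D}^*-E^*\hat{\mathcal D}^*)$ and its quantiles $\hat\xi_u$. Here $E^*$ is expectation given the data.
4. Report $[\hat{\mathcal D}-n^{-1/2}\hat\xi_{1-\tau/2},\ \hat{\mathcal D}-n^{-1/2}\hat\xi_{\tau/2}]$.

**Theorem 3** of Appendix D shows that this interval is asymptotically exact in both regimes when $\liminf v_n>0$. For leave-one-out cross-validation it is an interval for $D_0$ itself.

A standard estimator satisfies (7). Suppose the two joint densities $x\mapsto p(x,\pm1)$ are bounded below and lie in a fixed Hölder ball of order $\beta$. Cut $[0,1]^d$ into bins of side $h\asymp n^{-1/(2\beta+d)}$. On each bin and for each label, project the empirical measure onto the polynomials of degree less than $\beta$.

The bias of this estimate is $O(h^\beta)$ by Taylor's theorem. Its uniform stochastic error is $O_p\{L(nh^d)^{-1/2}\}$, by Bernstein's inequality for each coefficient. It has total mass one and is positive with probability tending to one; otherwise use any fixed distribution. Thus (7) holds when $\sigma\ll n^{-1/(2\beta+d)}$. This covers all bandwidths of (R1) if $\beta\ge d/2$, and all those of (R2) if $\beta\ge d/2+\alpha$.

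## 4. Examples

The following analytical examples show the reach and the limits of the results.

### 4.1 Example with Rate-Optimal Tuning

Assume (A1), (A2) and (4) with $\alpha>0$. Take $C$ and $K$ fixed and $\sigma=n^{-1/(2\alpha+d)}$. Then $n\sigma^{2d+2\alpha}=\sigma^d$ and $N\rho^{2+\kappa}\asymp\sigma^{\alpha\kappa}$. Hence (3), (5) and (6) apply in every dimension.

Theorem 2 also gives $\bar D-D^\circ\preceq n^{-\alpha(1+\kappa)/(2\alpha+d)}$, the rate of Audibert and Tsybakov (2007) up to logarithms. For $d>2\alpha\kappa$ this rate is slower than $n^{-1/2}$, so (5) does not follow from the excess risk bound. For $d>2\alpha$ the same tuning lies in (R1), and leave-one-out cross-validation is covered too.

### 4.2 Example of a Non-Normal Error

Suppose $n\sigma^{2d+2\alpha}\gg1$, which includes fixed bandwidths. **Theorem 4** of Appendix E constructs distributions satisfying (A2), with uniform inputs, and penalties $\lambda_n\to0$ for which no centering and scaling makes the $K$-fold error asymptotically normal. The class probability oscillates within one bandwidth of a point. The kernel averages the oscillation away, but the risk remains sensitive to it.

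### 4.3 Example with Uninformative Labels

Let $X$ be uniform and $\eta\equiv1/2$, which is allowed in both regimes. By symmetry, the prediction at $X_0$ is a fair coin apart from ties, and ties are negligible by Lemma 2. By the Efron–Stein inequality, replacing one of $m$ training observations therefore changes the prediction with probability at least $\{1-o(1)\}/(2m)$. Austern and Zhou (2025) require this probability to be $o(1/n)$, so Theorem 1 covers cases that their conditions exclude.

The same distribution shows why we do not center intervals at the training error. Its bias can be of order $N^{-1/2}\gg n^{-1/2}$, as proved at the end of Appendix E.

## 5. Discussion

The asymptotic normality of the cross-validated error found by Jiang et al. (2008) extends to the RBF kernel with a shrinking bandwidth. For $K$-fold cross-validation, the largest bandwidth that permits a uniform statement is $n^{-1/(2d+2\alpha)}$, up to logarithms.

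The results have several limits. They concern the classifier without intercept, nonrandom tuning parameters, and inputs on a cube. The counterexample uses a particular cost and distributions that vary with $n$. It therefore rules out uniform normality at a fixed bandwidth, but does not decide what happens there for each fixed distribution. We do not prove sharpness for leave-one-out cross-validation. The logarithmic factors are not optimized, and we make no claim about finite-sample coverage.

## Appendix A. Reduction to Local Classifiers

A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All such bounds below are uniform over cells and folds, so polynomially many of these events may be intersected. If two polynomially bounded variables agree w.o.p., their $L^2$ distance is negligible. We take $n$ large throughout, and assume (A1) in Appendices A to D.

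Put $r=\sigma L^{12}$ and $q=r^d$, so that $q\ll1$ and $nq\ge L^{12}$. Cut $[0,1]^d$ into congruent cubic *cells* of side between $r$ and $2r$. There are $O(1/q)$ cells, each with probability of order $q$. For a cell $B$, let $B^+$ be the union of $B$ and the cells touching it. Let $B^{++}$ be the union of $B^+$ and the cells touching $B^+$. If $f$ solves (1), let $f_B$ solve (1) using only the training observations in $B^+$.

That consistent methods behave locally was shown by Zakai and Ritov (2009). We need a quantitative estimate of this kind. It is only a tool here, and we claim no novelty for it. The proof combines a weighted energy estimate, in the manner of Combes and Thomas (1973), with Gaussian wave packets (Córdoba and Fefferman, 1978).

**Lemma 1** Let $g(x)=\sum_i\nu_ie^{-\|x-x_i\|^2/2}$ with $\sum_i|\nu_i|\le1$, and let $R\ge1$. If $\nu_ig(x_i)\le0$ whenever $\|x_i\|<R$, then $|g(0)|\le2\cdot3^d\exp(-R^{2/3}/4)$.

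**Proof**. Put $t=R^{-4/3}/2$, and define a measure on $\mathbb R^{2d}$ by
$$d\mu=(2\pi)^{-d/2}(4t/\pi)^{d/2}e^{-2t(1-t)\|z\|^2-\|\omega\|^2/2}\,dz\,d\omega .$$
Its mass is at most $2^d$. We have
$$\int e^{2\mathrm itz'\omega}\,e^{-t\|x-z\|^2-t\|y-z\|^2}e^{\mathrm i\omega'(x-y)}\,d\mu=e^{-t\|x\|^2}e^{-\|x-y\|^2/2}. \tag{8}$$
Indeed, integrating over $\omega$ leaves the right side multiplied by $(4t/\pi)^{d/2}e^{-t\|2z-y\|^2}$, whose integral over $z$ is one.

Let $V(z,\omega)=\sum_i\nu_ie^{-t\|x_i-z\|^2+\mathrm i\omega'x_i}$, so $|V|\le1$. By (8) and the sign hypothesis,
$$\int\cos(2tz'\omega)|V|^2d\mu=\sum_ie^{-t\|x_i\|^2}\nu_ig(x_i)\le e^{-tR^2}=e^{-R^{2/3}/2}.$$
Where $|2tz'\omega|\le1$, the cosine is at least $1/2$. Elsewhere $t\|z\|^2+\|\omega\|^2/2\ge(2t)^{-1/2}=R^{2/3}$. Splitting the exponent into halves shows that this second region has $\mu$-measure at most $4^de^{-R^{2/3}/2}$. Hence
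$$\int|V|^2d\mu\le(2+3\cdot4^d)e^{-R^{2/3}/2}.$$
Finally, (8) with $x=0$ gives $|g(0)|\le\int|V|\,d\mu$. The Cauchy–Schwarz inequality completes the proof. ■

To pass from function values to labels, we must show that the fitted function is rarely very close to zero.

**Lemma 2** Let $f$ be trained on $m\in[n/3,n]$ observations, and let $B$ be the cell containing $X_0$. Then w.o.p. $|f(X_0)|>e^{-L^7}$ and $\operatorname{sign}f(X_0)=\operatorname{sign}f_B(X_0)$.

**Proof**. Rescale the inputs so that the bandwidth is one. By (2), $(f-f_B)/(nC)$ has the form required in Lemma 1, and the sign hypothesis holds at every training input in $B^+$. Taking $R=L^{12}$ gives $|f-f_B|\le e^{-L^7}$ on $B$. It therefore suffices to prove the first assertion.

Fix $x_0$ in the rescaled cube. The ball of radius $L^2$ about $x_0$ has probability at least a constant times $L^2/n$, so w.o.p. it contains a training input. Condition on the set of indices whose inputs lie in this ball. Let $i$ be the first of them, and condition also on all other observations. Then $X_i$ has a bounded density on the ball.

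Put $H=\sum_jY_jk(X_j,x_0)$. The inequality $|H|\le e^{-L^4}$ confines $k(X_i,x_0)$ to two intervals of length $2e^{-L^4}$, one for each value of $Y_i$. Since $k(X_i,x_0)\ge e^{-L^4/2}$, it confines $\|X_i-x_0\|^2$ to two intervals of length at most $4e^{-L^4/2}$. Thus $|H|>e^{-L^4}$ w.o.p.

Suppose this holds and $|f|<1$ throughout the ball of radius $2L^2$ about $x_0$. Then $a_j=1$ for all inputs in that ball, and so
$$|f(x_0)|\ge C(|H|-ne^{-2L^4})\ge e^{-2L^4}.$$
Whether or not $|f|<1$ on that ball, w.o.p. it contains a point $x_1$ with $|f(x_1)|\ge e^{-2L^4}$.

For a real unit vector $e$, the function $z\mapsto f(x+ze)$ is entire, and (2) gives
$$|f(x+ze)|\le nCe^{|z|^2/2}. \tag{9}$$
We use Cartan's estimate (Levin, 1980, Chapter I, Theorem 11). Let $g$ be holomorphic on $|z|\le6R$ with $g(0)=1$, and let $0<\epsilon<1$. Then on $|z|\le R$, outside discs whose radii sum to at most $4\epsilon R$,
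$$\log|g(z)|\ge-\{4+\log(1/\epsilon)\}\log\max_{|w|\le6R}|g(w)|.$$
Apply this to $g(z)=f(x_1+ze)/f(x_1)$, with $R=4L^2$ and $\epsilon=e^{-L^2}$. The right side is $-O(L^6)$. Hence, on each ray of length $R$ from $x_1$, the set where $|f|\le e^{-L^7}$ has length at most $8\epsilon R$.

By polar coordinates, this set occupies volume $O(\epsilon R^d)$ in the unit ball about $x_0$, which is negligible. The rescaled cube is covered by $O(n)$ such balls. Since $X_0$ has a bounded density and is independent of $f$, the assertion follows. ■

**Lemma 3** There is a constant $c_0$ with the following property. Suppose that $2\eta-1\ge L^{c_0}\rho_0$ and $\eta\le1-1/A$ on $B^+$. If the training sample has size $m\in[n/3,n]$, then w.o.p. $f_B>0$ on $B^+$. The symmetric statement holds with the labels exchanged.

**Proof**. Put $\delta=L^{c_0}\rho_0\le1$, and let $\|\cdot\|_\infty$ be the supremum norm on the box $B^+$. Define
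$$\psi(y,u)=[1-y(1+u)]_+-[1-y]_+,\qquad\Psi(u)=\sum_{X_i\in B^+}\psi\{Y_i,u(X_i)\},$$
where the sum is over training observations. The functional $\Psi$ is convex and $n$-Lipschitz, and $\Psi(0)=0$. Considering $u\ge0$ and $u<0$ separately gives $E\{\psi(Y,u)\mid X\}\ge\delta|u|/A$ on $B^+$.

Let $\mathcal U$ be the set of polynomials of degree at most $\ell=\lceil L^{25}\rceil$ with $\|u\|_\infty=1/2$. Markov's polynomial inequality bounds their partial derivatives by $\ell^2/r$. Hence $|u|\ge1/4$ on a sub-box with side of order $r/\ell^2$, and $E\Psi(u)\succeq\delta N$.

The set $\mathcal U$ has a $1/n$-net whose log-cardinality is $\preceq1$. The summands of $\Psi(u)$ are bounded, and their variances sum to $\preceq N$. Bernstein's inequality and a union bound give, w.o.p.,
$$\inf_{\mathcal U}\Psi\ge L^{-c_1}\delta N-L^{c_1}\sqrt N, \tag{10}$$
where $c_1$ does not depend on $c_0$.

Next let $Q$ be the $r$-neighborhood of $B^+$ in $\mathbb R^d$, and put $g=(2\pi\sigma^2)^{-d/2}\int_Qk(\cdot,z)\,dz$. Then $\|g-1\|_\infty\le1/n$ and $\|g\|_{\mathcal H}^2=(2\pi\sigma^2)^{-d/2}\int_Qg\preceq1$. Comparing $f_B$ with $g$ in (1) yields $\Psi(f_B-1)\preceq1+1/C$.

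Let $u$ be the Taylor polynomial of degree $\ell$ of $f_B-1$ at the center of $B^+$. In units of $\sigma$, the box has radius $R=O(L^{12})$. Cauchy's estimate at radius $2R$, together with (9) for $f_B$, gives
$$\|f_B-1-u\|_\infty\le nCe^{2R^2}2^{-\ell}\le1/n .$$
So $\Psi(u)\preceq1+1/C$ as well.

Now $\delta N=L^{c_0}(\sqrt N+1/C)$. For large $c_0$, the right side of (10) is therefore positive and exceeds $\Psi(u)$. Convexity and $\Psi(0)=0$ force $\|u\|_\infty<1/2$. Thus $f_B>0$ on $B^+$. ■

## Appendix B. Large Sample Distribution of $\hat{\mathcal D}$

**Theorem 1** Under (R1) or (R2), the convergence (3) holds. If also $\liminf v_n>0$, then $\mathcal W/\sqrt{v_n}\to\mathrm N(0,1)$ in distribution.

The proof uses a limit theorem for sums of local functions of a sample. Revealing a Poisson process cell by cell is a device from geometric probability (Penrose and Yukich, 2001). Replacing dependent summands by local martingale differences also appears in Janson (2021). The return to a fixed sample size follows the conditioning method of Le Cam (1958).

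For fixed $K$, give each observation its fold as a *type* and put $J=K$. For $K=n$, use a single type and put $J=1$. Let $S$ be the sample, viewed as an unordered configuration with $n_j\asymp n$ points of type $j$. Let $\Pi$ be a Poisson configuration with intensity $n_jP$ for type $j$. Write $\mathcal N_j(G)$ for the number of type $j$ points with input in $G$, and $\mathcal N_j$ for their total number.

We first record a variance inequality. If $V_B$ is a square-integrable function of the part of $S$ in $B^{++}$, then
$$\operatorname{var}\Big(\sum_BV_B\Big)=O(1)\sum_B\operatorname{var}(V_B). \tag{11}$$
To prove it, let $G$ and $G'$ be disjoint sets of probability $O(q)$. Let $g$ and $g'$ be functions of one observation that vanish off $G$ and $G'$ respectively. Their covariance is $-Eg\,Eg'$, and $(Eg)^2\le\operatorname{var}(g)P(G)/\{1-P(G)\}$. So the restrictions of one observation to $G$ and to $G'$ have maximal correlation $O(q)$.

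For independent pairs, the maximal correlation between the two vectors equals the largest maximal correlation of a pair (Witsenhausen, 1975). Thus $V_B$ and $V_{B'}$ have correlation $O(q)$ unless $B^{++}$ and $B'^{++}$ share a cell. For each $B$ there are $O(1)$ such exceptions, and there are $O(1/q)$ cells. The Cauchy–Schwarz inequality gives (11).

**Lemma 4** Let $F=\sum_BF_B$, where $F_B$ is a measurable function of the configuration in $B^+$, and $|F_B|\le M$ with $1\le M\ll\sqrt n$. Put
$$s^2=\min_{\theta\in\mathbb R^J}\operatorname{var}\Big\{F(\Pi)-\sum_j\theta_j\mathcal N_j\Big\},\qquad b^2=n+s^2 .$$
Then $d_2\big(\{F(S)-EF(S)\}/b,\ \mathrm N(0,s^2/b^2)\big)\to0$.

**Proof**. *Step 1: an orthogonal local decomposition.* The minimizer is $\theta_j=\operatorname{cov}\{F(\Pi),\mathcal N_j\}/n_j$. Each $F_B(\Pi)$ is independent of the points outside $B^+$, so its covariance with $\mathcal N_j$ is $O(M\sqrt{nq})$. Hence $\theta_j=O(M/\sqrt{nq})$.

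Reveal the cells of $\Pi$ in a fixed order, and let $U_B$ be the martingale difference of $F-\sum_j\theta_j\mathcal N_j$ at $B$. Define the conditional expectations by integrating out the unrevealed cells. Then, for every finite configuration,
$$F-\sum_j\theta_j\mathcal N_j=\text{constant}+\sum_BU_B. \tag{12}$$
Only the counts in $B$ and the terms $F_{B'}$ with $B'\subset B^+$ contribute to $U_B$. So $U_B$ depends only on the configuration in $B^{++}$, and
$$|U_B|\le O(M)\Big\{1+(nq)^{-1/2}\sum_j|\mathcal N_j(B)-n_jP(B)|\Big\}.$$
Under $\Pi$, the $U_B$ are centered and orthogonal, and
$$\sum_BEU_B^2=s^2,\qquad\|U_B\|_8=O(M),\qquad|U_B|=O(ML)\ \text{w.o.p.} \tag{13}$$

*Step 2: setting aside a small region.* Fix $\epsilon\in(0,1/8)$, and divide the cells into groups with probabilities between $\epsilon$ and $3\epsilon$. Each $B^{++}$ contains cells from at most $5^d$ groups. By averaging, there is a group $G$ such that
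$$\sum_{B:\ B^{++}\text{ contains a cell of }G}EU_B^2=O(\epsilon s^2).$$
Let $U_{\rm in}$ be the sum of these $U_B$, and $U_{\rm out}$ the sum of the others. Put $p=P(G)$ and $\Gamma_j=\{\mathcal N_j(G^c)-n_j(1-p)\}/\sqrt{n_j}$.

Under $\Pi$, the variable $U_{\rm out}$ is independent of the points in $G$, and $U_{\rm in}+U_{\rm out}$ is uncorrelated with each $\mathcal N_j$. Therefore
$$\operatorname{var}(U_{\rm out}/b)=s^2/b^2+O(\epsilon),\qquad\operatorname{cov}(U_{\rm out}/b,\Gamma_j)=O(\sqrt\epsilon). \tag{14}$$
The constants here and in Step 4 do not depend on $\epsilon$ unless stated.

*Step 3: the Poisson limit.* Pass to a subsequence along which $p$, $s/b$ and the covariance matrix of $(U_{\rm out}/b,\Gamma)$ converge. Any fixed linear combination of this vector is a sum $\sum_BV_B$ of centered variables with a dependency graph of bounded degree.

By (13), we have $\sum_BEV_B^2=O(1)$ and $\|V_B\|_8=O(1)$. Also $|V_B|=O\{L(M/\sqrt n+\sqrt q)\}=o(1)$ w.o.p. It follows that $\sum_BE|V_B|^3$ and $\sum_BEV_B^4$ tend to zero.

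If such a sum has variance $w^2>0$, then its standardized law is within
$$O\Big\{w^{-3}\sum_BE|V_B|^3+w^{-2}\Big(\sum_BEV_B^4\Big)^{1/2}\Big\}$$
of $\mathrm N(0,1)$ in the first Wasserstein distance (Ross, 2011, Section 3.2). If $w\to0$, the sum tends to zero. So $(U_{\rm out}/b,\Gamma)$ converges to the centered normal vector with the limiting covariance. In particular, $(U_{\rm out}/b)^2$ is uniformly integrable.

*Step 4: the fixed sample size.* The sample $S$ is distributed as $\Pi$ given $\mathcal N_j=n_j$ for all $j$. Hence the law of $S$ outside $G$ has density
$$\prod_j\frac{\Pr\{\mathrm{Poi}(n_jp)=n_j-\mathcal N_j(G^c)\}}{\Pr\{\mathrm{Poi}(n_j)=n_j\}}=p^{-J/2}e^{-\|\Gamma\|^2/(2p)}+o(1) \tag{15}$$
with respect to the law of $\Pi$ outside $G$. The error term is uniform, by the local limit theorem for the Poisson distribution. For fixed $\epsilon$ the density is bounded.

Consequently $U_{\rm out}(S)/b$ converges, in law and with its second moment, to the first coordinate of the normal vector of Step 3 reweighted by (15). The reweighting changes the covariance of $\Gamma$ from $(1-p)I$ to $p(1-p)I$, and it preserves the conditional law given $\Gamma$. By (14), the limit is centered normal with variance $\lim s^2/b^2+O(\epsilon)$.

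Formula (15), with $G$ replaced by the complement of $B^{++}$, shows that $EU_B(S)^2=O\{EU_B(\Pi)^2\}$. By (11), $\operatorname{var}U_{\rm in}(S)=O(\epsilon s^2)$. The counts $\mathcal N_j$ are constant on $S$, so (12) now shows that the distance in the lemma has upper limit $O(\sqrt\epsilon)$ along the subsequence. Every subsequence contains a further subsequence of this kind, and $\epsilon$ is arbitrary. ■

**Proof of Theorem 1**. Let $T=n\hat{\mathcal D}/2$ be the number of cross-validation errors. Let $T_B$ count the errors at inputs in $B$ when each $f_{(-i)}$ is replaced by its local version $(f_{(-i)})_B$. This count is defined for every finite configuration and depends only on its part in $B^+$. Each held-out input is independent of its training set, so Lemma 2 gives
$$T=\sum_BT_B\quad\text{w.o.p.} \tag{16}$$

We claim that there are constants $t_B$ and $1\le M\ll\sqrt n$ such that
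$$|T_B-t_B|\le M\quad\text{w.o.p.} \tag{17}$$
Under (R1), take $t_B=0$. The number of inputs in $B$ is w.o.p. $O(nq)$, and $nq\preceq N\ll\sqrt n$.

Now suppose (A2) holds and $K$ is fixed. Let $T_B^\circ$ count the errors of the Bayes rule in $B$. Call $B$ *clear* if Lemma 3 applies to it for one of the two labels. Then $T_B=T_B^\circ$ w.o.p.

If $B$ is not clear, (A2) gives $|2\eta-1|\preceq\rho$ throughout $B^+$. Given its training set, the contribution of one fold to $T_B-T_B^\circ$ is a sum of independent terms. Each is bounded in absolute value by $I(X_i\in B)$, and its mean lies between 0 and $\int_B|2\eta-1|\,dP\preceq\sigma^d\rho$. Bernstein's inequality gives, w.o.p.,
$$|T_B-T_B^\circ|\preceq N\rho+\sqrt N\preceq N\rho. \tag{18}$$
It also gives $|T_B^\circ-ET_B^\circ|\preceq\sqrt N$ for every cell. Under (R2),
$$N\rho=n\sigma^{d+\alpha}+\sqrt N+1/C\ll\sqrt n .$$
So (17) holds with $t_B=ET_B^\circ$.

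Let $F_B$ be $T_B-t_B$ clipped to $[-M,M]$. By (16) and (17), the difference between $T-\sum_Bt_B$ and $F(S)$ is negligible in $L^2$. Lemma 4 yields
$$d_2\big((T-ET)/b,\ \mathrm N(0,s^2/b^2)\big)\to0,\qquad\{\operatorname{var}(T)\}^{1/2}=s+o(b). \tag{19}$$
Since $v_n=4\operatorname{var}(T)/n$, we have $b^2\asymp n(1+v_n)$. This proves (3) with $E\hat{\mathcal D}$ in place of $\bar D$.

It remains to change the center. By Lemma 2, $D(m)$ equals the expected error of the local classifiers, up to a negligible term. The law of $f_B$ depends on $m$ only through the number of training inputs in $B^+$. This number is $\mathrm{Bin}(m,p)$, where now $p=P(B^+)$.

For $Z\sim\mathrm{Bin}(m,p)$, the total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Bin}(m-1,p)$ is
$$\frac{E|Z-mp|}{2m(1-p)}=O(\sqrt{q/n}).$$
Thus $D(m)-D(m-1)=o(n^{-1/2})$ for $n/3+1\le m\le n$. Every training size differs by at most one from the size that defines $\bar D$. Hence $E\hat{\mathcal D}-\bar D=o(n^{-1/2})$. ■

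## Appendix C. The Variance of $\hat{\mathcal D}$

**Theorem 2** Assume (A1).

(a) Let $K$ be fixed or equal to $n$, and let $\rho_0\ll1$. Suppose that $2\eta-1\ge1/A$ and $\eta\le1-1/A$ on some cube $Q\subset[0,1]^d$ of side $1/A$, or that this holds with the labels exchanged. Then $\liminf v_n>0$.

(b) Let $K$ be fixed. Assume (A2), (4) and $N\rho^{2+\kappa}\ll1$. Then (5) holds with a remainder tending to zero in $L^2$, and $0\le\bar D-D^\circ\preceq\rho^{1+\kappa}$. The interval (6) covers $\bar D$ with probability tending to $1-\tau$.

**Proof**. (a) Let $Q'$ be the concentric cube with half the side of $Q$. Let $\mathcal G$ be generated by all inputs and by the labels of points outside $Q'$. If $B^+$ misses $Q'$, then $T_B$ is $\mathcal G$-measurable. Otherwise $B^+\subset Q$, and Lemma 3 shows that w.o.p. $T_B$ is the number of negative labels in $B$.

By (16), $T$ therefore agrees w.o.p. with the sum of $\#\{i:X_i\in Q',Y_i=-1\}$ and a $\mathcal G$-measurable variable in $[0,n]$. The expected conditional variance of this sum is $n\int_{Q'}\eta(1-\eta)\,dP$, which is of order $n$.

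(b) On cells that are not clear, $|2\eta-1|\preceq\rho$. By (4), their total probability is $\preceq\rho^\kappa$, so their number is $\preceq\rho^\kappa\sigma^{-d}$. By Lemmas 2 and 3, the clear cells contribute a negligible amount to the excess risk. This proves the bound on $\bar D-D^\circ$.

W.o.p., $T-\sum_BT_B^\circ$ is the sum of $T_B-T_B^\circ$ over the cells that are not clear. By (11) and (18),
$$\operatorname{var}\Big(T-\sum_BT_B^\circ\Big)\preceq\rho^\kappa\sigma^{-d}(N\rho)^2=nN\rho^{2+\kappa}\ll n .$$
The proof that $E\hat{\mathcal D}-\bar D=o(n^{-1/2})$ used only (A1), so (5) follows.

The summands in (5) are bounded and have variance $D^\circ(2-D^\circ)$, where $2/A\le D^\circ\le1$. Since $N\ge1$, we have $\rho\ll1$, and hence $\hat{\mathcal D}-D^\circ\to0$ in probability. Lindeberg's theorem gives the coverage of (6). ■

## Appendix D. Justification for Smoothed Resampling

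**Theorem 3** Assume (R1) or (R2), condition (7), and $\liminf v_n>0$. Then
$$\sup_u|\Pr(W^*\le u\mid\text{data})-\Pr(\mathcal W\le u)|\to0$$
in probability. The interval of Algorithm 1 covers $\bar D$ with probability tending to $1-\tau$.

**Proof**. Consider any nonrandom sequence $P'$ with $|dP'/dP-1|\le\delta_n$. It satisfies (A1) with $2A$ in place of $A$, so (16) holds under $P'$. Keep the same $t_B$, $M$ and $F_B$ as under $P$.

For the part of the sample in $B^+$, the likelihood ratio of $P'$ to $P$ has second moment at most $\{1+O(q\delta_n^2)\}^n=1+o(1)$. By the Cauchy–Schwarz inequality, (17) also holds under $P'$. Hence (19) holds under $P'$, with $s$ and $b$ replaced by their counterparts $s'$ and $b'$.

We now compare $s'$ with $s$. Let $U_B$ be the functions constructed under $P$. Since (12) holds for every configuration, $s'^2$ is at most the variance of $\sum_BU_B$ under the Poisson model for $P'$. Only pairs for which $B^{++}$ and $B'^{++}$ share a cell contribute to that variance.

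For such a pair, let $\Lambda$ be the likelihood ratio of the two Poisson models on $G=B^{++}\cup B'^{++}$. Then
$$\log\Lambda=\sum_{\text{points in }G}\log\frac{dP'}{dP}-n\{P'(G)-P(G)\}.$$
Under $P$, this is a shifted compound Poisson variable with jumps $O(\delta_n)$. Its mean and variance are $O(nq\delta_n^2)$. Bernstein's inequality gives $|\Lambda-1|\le\epsilon_n$ w.o.p., where $\epsilon_n=O(L\delta_n\sqrt{nq})\to0$. Moreover, $E\Lambda^4=\exp\{O(nq\delta_n^2)\}=O(1)$.

By (13) and Hölder's inequality, up to negligible terms,
$$|E(\Lambda-1)U_BU_{B'}|\le\epsilon_n\|U_B\|_2\|U_{B'}\|_2,\qquad|E(\Lambda-1)U_B|\le\epsilon_n\|U_B\|_2 .$$
Each cell belongs to $O(1)$ contributing pairs. Summing gives $s'^2\le\{1+o(1)\}s^2+o(1)$. Exchanging $P$ and $P'$ gives the reverse inequality.

By (19) and $\liminf v_n>0$, the ratio $s^2/n$ is bounded away from zero. So $s'/s\to1$. Under $P'$, the variable $\sqrt{n/v_n}\,(\hat{\mathcal D}-E_{P'}\hat{\mathcal D})$ is therefore asymptotically standard normal. The sequence $P'$ was arbitrary, so this convergence is uniform over the neighborhood in (7) and applies to $\hat P$. Together with Theorem 1, it gives both assertions. ■

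## Appendix E. Sharpness of the Bandwidth Threshold

**Theorem 4** Let $K\ge2$ be fixed, $\alpha\in[0,1]$, $\sigma\le1/2$ and $n\sigma^{2d+2\alpha}\gg1$. Put $C=N^{-1/2}L^{-2}$. There are distributions $P_n$, with uniform inputs and satisfying (A2), such that the Kolmogorov distance between the law of $\hat{\mathcal D}$ and the set of all normal laws stays bounded away from zero.

Here $\lambda_n\to0$. If $\sigma\ll1$, then (A1) holds and $C\gg n^{-1/2}$, so only the bandwidth condition of (R2) fails. The case $\alpha=0$ shows that (R1) is sharp for fixed $K$.

**Proof**. Note that $N\ge\sqrt n$ for large $n$.

*Step 1: the distribution.* Put $\ell=\lceil L\rceil$ and $h=\ell^{-2}$, and define $w_i$ by
$$\sum_iw_iz^i=2^{-\ell}(1-z)^\ell\sum_{|j|\le\ell^2/2}(-z)^j .$$
Then $w_i=(-1)^i\Pr\{|i-\mathrm{Bin}(\ell,1/2)|\le\ell^2/2\}$. So $|w_i|\le1$, with equality when $|i|\le\ell^2/4$.

Let $e_1$ be the first coordinate vector, and put
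$$t_i=ihe_1,\qquad\chi(t)=[1-\|t\|/h^2]_+,\qquad\varphi(t)=\sum_i(w_i-w_{i-1})\chi(t-t_i).$$
There are $O(1/h)$ nonzero terms, and their supports are disjoint and lie in $Q=[-1,1]^d$. The function $\varphi$ has integral zero, is bounded by 2, and is $2/h^2$-Lipschitz.

With $x_0$ the center of $[0,1]^d$, define
$$2\eta(x)-1=a\,\varphi\{(x-x_0)/\sigma\},\qquad a=\sigma^\alpha h^2/4 .$$
Since $|\varphi(t)-\varphi(t')|\le4h^{-2}\|t-t'\|^\alpha$, condition (A2) holds.

Write $k_1(t)=e^{-\|t\|^2/2}$. The generating function of $w_i-w_{i-1}$ contains the factor $(1-z)^{\ell+1}$. Hence, for smooth $g$,
$$\Big|\sum_i(w_i-w_{i-1})g(t_i)\Big|\le(\ell^2+1)h^{\ell+1}\sup|\partial_1^{\ell+1}g| .$$
Every partial derivative of $k_1$ of order $j$ is bounded by $j^{j/2}$. It follows that $k_1*\varphi$ and its derivatives of each fixed order are uniformly $O(\ell^{-\ell})$, which is negligible.

*Step 2: the fitted functions.* For the fold $I_j$, put
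$$\xi_j(t)=N^{-1/2}\sum_{i\notin I_j}Y_ik(X_i,x_0+\sigma t).$$
Its mean is negligible by Step 1, its variance is $O(1)$, and its summands are bounded by $N^{-1/2}$. Bernstein's inequality on a polynomially fine grid gives $|\xi_j|\le L$ w.o.p. on the whole rescaled input cube. On that event, the choice $a_i\equiv1$ satisfies (2). The fitted function at $x_0+\sigma t$ is then $L^{-2}\xi_j(t)$.

Pass to a subsequence along which $\sigma$ converges. The rescaled input cubes converge to a set $\Omega\supset Q$. The normalized sums over single folds converge in $C^1(Q)$ to independent fields
$$\zeta_j(t)=K^{-1/2}\int_\Omega k_1(t-u)\,dW_j(u),$$
where the $W_j$ are white noises. Finite-dimensional convergence follows from Lindeberg's theorem. For tightness, the derivatives of each fixed order have bounded second moments, and the Sobolev space $H^{d+2}(Q)$ embeds compactly in $C^1(Q)$.

The support of a centered Gaussian measure is the closure of its Cameron–Martin space. For $\zeta_j$, that space contains $k_1*g$ for every $g\in L^2(Q)$. Its closure therefore contains all derivatives of $k_1$, and hence all polynomial multiples of $k_1$. These are dense in $C^1(Q)$.

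The map $(\zeta_j)_j\mapsto(\sum_{l\ne j}\zeta_l)_j$ is invertible. So the limit of $(\xi_1,\dots,\xi_K)$ has full support in $C^1(Q)^K$. By the portmanteau theorem, each of the following events has probability bounded away from zero.

- $\mathcal E_0$: all $\xi_j$ are positive on $Q$.
- $\mathcal E_1$: $\xi_2,\dots,\xi_K$ are positive on $Q$, and both $|\xi_1(t)-e_1't|$ and $\|\nabla\xi_1(t)-e_1\|$ are less than $1/10$ on $Q$.

*Step 3: two separated values of the error.* Put $Z_j=\int\varphi\operatorname{sign}\xi_j$. Conditioning each fold on its training set and applying Chebyshev's inequality gives
$$\hat{\mathcal D}=1-a\sigma^d\sum_j(n_j/n)Z_j+O_p(n^{-1/2}). \tag{20}$$
On $\mathcal E_0$ all $Z_j$ vanish. On $\mathcal E_1$ they vanish for $j\ge2$.

The variance of $\xi_1(t)$ is bounded below on $Q$. By the Berry–Esseen theorem, the probability that $|\xi_1(t_i)|\le2h^2$ at some node in $Q$ is $O\{h^{-1}(h^2+N^{-1/2})\}=o(1)$. Remove this event from $\mathcal E_1$.

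On what remains, $\xi_1$ has constant sign on the support of each term of $\varphi$. The sign is negative for $i\le i_0$ and positive for $i>i_0$, where $|i_0|\le\ell^2/4$. The sums telescope, and
$$|Z_1|=2|w_{i_0}|\int\chi\asymp h^{2d}.$$
Moreover, $\sqrt n\,a\sigma^dh^{2d}\to\infty$, because $n\sigma^{2d+2\alpha}\gg1$.

By (20), the variable $\sqrt n(\hat{\mathcal D}-1)$ lies in a fixed bounded interval with probability bounded away from zero. Its absolute value also exceeds a diverging sequence with probability bounded away from zero. A sequence of normal laws with the first property has bounded means and variances, so it cannot have the second. Every subsequence contains a further subsequence to which this argument applies, and the theorem follows. ■

Finally, we verify the claim about the training error in Section 4.3. Let $X$ be uniform, $\eta\equiv1/2$, $N\gg1$, $C=N^{-1/2}L^{-2}$, and $n$ odd. Then $D_0=1$. As in Step 2, w.o.p. $Y_1f(X_1)=C(1+H)$, where $H=Y_1\sum_{i\ge2}Y_ik(X_i,X_1)$.

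Given $(X_1,Y_1)$, the variable $H$ is distributed as the difference of two independent copies of a centered variable with variance $O(N)$. By Chebyshev's inequality, $O(\sqrt N)$ half-open unit intervals carry half the mass of that variable. By the Cauchy–Schwarz inequality, the two copies fall in the same interval with probability at least $c/\sqrt N$, for some $c>0$. Up to a negligible term, the expected absolute training error is therefore at most
$$2\Pr(H\le-1)=1-\Pr(|H|<1)\le D_0-c/\sqrt N .$$
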